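\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\begin{center}
{\bf\Large Within-cluster anchoring and minimax rates for structural coefficients in high-dimensional clustered data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\small\noindent{\bf Abstract}
In generalized linear models with cluster-specific intercepts, Ye et al.\ (2026) approximate the intercepts by a sparse combination of cluster-constant covariates. Their estimator, GSHEL, has $\ell_1$ error of order at most $R_N^2/\lambda_1$, where $R_N^2=M_1\lambda_1^2+M_2\lambda_2^2+\Delta_N^2$ collects the structural sparsity, the nuisance sparsity and the approximation error. We determine the optimal rate for this problem. Under the same restricted eigenvalue condition, and given sparsity bounds, a convex refit followed by truncation lowers the error to $\sqrt{M_1}R_N$. When the covariates vary within clusters on a scale $w$, anchoring the refit at a pairwise conditional LASSO lowers it to $\min\{\sqrt{M_1}R_N,\,M_1\lambda_1/w\}$. For the dictionary of cluster means, both nuisance terms vanish for every covariate that varies within clusters, in every canonical family and for arbitrary cluster sizes. We obtain the corresponding $\ell_1$ and $\ell_2$ rates when each covariate has its own within-cluster scale, and prove minimax lower bounds that match them up to constants. Finally, no outcome-independent choice of dictionary and penalty levels makes GSHEL itself uniformly consistent in logistic regression.

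\medskip\noindent{\bf Keywords:} Clustered data; Conditional likelihood; Minimax rate; Oracle inequality; Target shift.
\end{quotation}

\section{Introduction}

Regression coefficients in clustered data can be learned by comparing members of the same cluster or by comparing different clusters. The first comparison is protected against unobserved cluster effects, but says little about covariates that barely change within a cluster. The second applies to all covariates, but is biased when the cluster effects are associated with them. This paper determines how accurately a sparse coefficient vector can be estimated when both sources of information are available.

Our starting point is the work of Ye et al.\ (2026). They show that a LASSO which ignores the clusters selects covariates as proxies for the cluster effects, so that its target moves away from the structural coefficient. Building on Mundlak (1978), they add a penalized dictionary of cluster-constant covariates, and call the resulting estimator for generalized linear models GSHEL. Their main oracle inequality (their Theorem 2) bounds its $\ell_1$ error by the usual sparse rate plus two nuisance terms. One grows with the number of dictionary columns needed, and the other with the heterogeneity that the dictionary misses. The bound gives consistency only if this residual heterogeneity vanishes faster than about the inverse fourth root of the sample size. No lower bound accompanies it.

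Other methods rely on within-cluster comparisons alone. In the linear model the intercepts can be removed by demeaning, and Belloni et al.\ (2016) analyze the resulting LASSO; see Kock (2013) for a version that penalizes the intercepts instead. In nonlinear models, fitting the intercepts leads to the incidental parameter problem (Neyman and Scott, 1948), and the classical remedy is conditioning (Andersen, 1970; Chamberlain, 1980). Reid and Tibshirani (2014) compute the penalized conditional logistic estimator. For independent pairs, its rate follows from general theory for penalized M-estimators (Chetverikov and S{\o}rensen, 2021). The pairwise conditional likelihood of Kalbfleisch (1978) and Liang and Qin (2000) was studied in high dimensions by Ning et al.\ (2017). Demeaning and conditioning lose all information about cluster-constant covariates, which the theorem of Ye et al.\ covers.

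We propose anchored GSHEL, which combines the two kinds of information, and establish three results. First, its error bound is never of larger order than that of GSHEL, and is of smaller order whenever a nuisance term dominates. Second, this bound is the minimax rate for every profile of within-cluster variation, including profiles that mix cluster-constant, slowly varying and freely varying covariates. Third, a change of estimator is necessary, since logistic GSHEL is inconsistent in the worst case for every outcome-independent dictionary and tuning.

Several of our tools come from earlier work. Keeping a precise but biased estimate close to an unbiased one is the anchoring idea of Chen et al.\ (2021), who find the minimax rate for a scalar treatment effect. Our refit is a square-root LASSO (Belloni et al., 2011), analyzed as a decoder for an unknown noise level in the manner of Petersen and Jung (2020). The analysis of the pairwise loss combines the contraction argument of van de Geer (2008) with the averaging device of Hoeffding (1963). As in Cai and Guo (2017), the lower bound couples the design with the coefficients. We control that coupling by repeated soft covering (Wyner, 1975), which works in any exponential family and does not require an unknown noise level.

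Section 2 gives the limitation of GSHEL and defines the new estimator. Section 3 contains the upper and lower bounds, and Section 4 discusses their scope. All proofs are in the supplementary material.

\section{Residual target shift and within-cluster anchoring}

\subsection{Model and notation}

There are $m$ clusters of sizes $n_1,\ldots,n_m\ge1$, and $N=\sum_i n_i$. The responses $Y_{ij}$ are independent, with densities
\begin{equation}\label{model}
\exp\{y\eta^0_{ij}-b(\eta^0_{ij})\},\qquad \eta^0_{ij}=X_{ij}^\top\beta^0+\alpha_i,
\end{equation}
with respect to a fixed nondegenerate measure. The covariates $X_{ij}\in\mathbb R^p$, the intercepts $\alpha_i$ and the dictionary rows $B_i\in\mathbb R^{p_0}$ are treated as fixed. Write
\[
\alpha_i=B_i^\top\gamma^0+\delta_i,\qquad \Delta_N^2=\frac1N\sum_i n_i\delta_i^2 .
\]
Let $\M_1\supseteq{\rm supp}(\beta^0)$ and $\M_2\supseteq{\rm supp}(\gamma^0)$ have sizes $M_1\ge1$ and $M_2\ge0$. Let $\M$ be the corresponding set of coordinates of $\theta=(\beta^\top,\gamma^\top)^\top$.

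The matrix $W$ has rows $W_{ij}^\top=(X_{ij}^\top,B_i^\top)$. The matrix $\Xi$ has rows $(X_{ij}-\bar X_i)^\top$, where $\bar X_i$ is the cluster mean. For $z\in\mathbb R^N$, put $\|z\|_N^2=\|z\|_2^2/N$. GSHEL minimizes $\mathcal L_N+\Omega$, where
\[
\mathcal L_N(\theta)=\frac1N\sum_{i,j}\{b(W_{ij}^\top\theta)-Y_{ij}W_{ij}^\top\theta\},\qquad
\Omega(\theta)=\lambda_1\|\beta\|_1+\lambda_2\|\gamma\|_1 .
\]
Let $\mathcal D_N(\theta,\theta^0)=\mathcal L_N(\theta)-\mathcal L_N(\theta^0)-\nabla\mathcal L_N(\theta^0)^\top(\theta-\theta^0)$, and set
\[
S_N^2=M_1\lambda_1^2+M_2\lambda_2^2,\qquad R_N^2=S_N^2+\Delta_N^2 .
\]
In this notation, Theorem 2 of Ye et al.\ (2026) states that the GSHEL estimator satisfies
\begin{equation}\label{old}
\mathcal D_N(\hat\theta,\theta^0)=O_p(R_N^2),\quad
\Omega(\hat\theta-\theta^0)=O_p(R_N^2),\quad
\|\hat\beta-\beta^0\|_1=O_p(R_N^2/\lambda_1).
\end{equation}

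\subsection{A target shift that no dictionary removes}

One might try to remove $\Delta_N$ from (\ref{old}) by enlarging the dictionary or changing the penalty levels. This already fails for logistic regression with matched pairs and one covariate.

\begin{theorem}\label{t1}
Let $b(\eta)=\log(1+e^\eta)$, $p=1$, $n_i=2$ and $(X_{i1},X_{i2})=(1,-1)$. There are absolute constants $c,C>0$ with the following property. Take any dictionary and any $\lambda_1,\lambda_2>0$ that do not depend on the responses, and let $Cm^{-1/4}\le\Delta\le1$. Then for some $\beta^0\in[0,2]$ and some intercepts with $\max_i|\alpha_i|\le\Delta$, the GSHEL estimator satisfies
\[
P\left(|\hat\beta-\beta^0|>c\Delta^2\right)\ge1/4 .
\]
\end{theorem}

Omitting the intercepts attenuates a logistic slope, while fitting all of them inflates it. Theorem~\ref{t1} shows that no intermediate dictionary or penalty balances these two biases uniformly, even if it is chosen with knowledge of $\Delta$. In the same design, conditional maximum likelihood has error $O_p(m^{-1/2})$.

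\subsection{The anchored GSHEL estimator}

Let $w_l\in[0,1]$ be the within-cluster scale of covariate $l$, for example $w_l=\|\Xi_l\|_N$. Write $\|u\|_{q,w}=(\sum_l|w_lu_l|^q)^{1/q}$. Let $I$ be an interval of length $|I|$ that contains the linear predictors, and put
\[
\Theta=\{\theta:W_{ij}^\top\theta\in I\ \text{for all }i,j\},\qquad
\mathcal K=\{\beta:|(X_{ij}-X_{ik})^\top\beta|\le|I|\ \text{for all }i,j,k\}.
\]
The procedure starts from two preliminary fits. The pilot $\hat\theta^G$ is GSHEL computed over $\Theta$. The anchor is the pairwise conditional LASSO
\begin{equation}\label{pair}
\hat\beta^P\in\arg\min_{\beta\in\mathcal K}\{\mathcal L^P_N(\beta)+\lambda_1\|\beta\|_{1,w}\},
\end{equation}
where, with $\phi(x)=\log(1+e^{-x})$,
\[
\mathcal L_N^P(\beta)=\frac1N\sum_{i=1}^m\frac1{n_i}\sum_{j<k}\phi\{(Y_{ij}-Y_{ik})(X_{ij}-X_{ik})^\top\beta\}.
\]
For a constant $H$, we then refit the pilot's linear predictor while staying near the anchor:
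\begin{equation}\label{refit}
\check\theta\in\arg\min_{\theta\in\Theta}\left\{\Omega(\theta)+HS_N\|W(\theta-\hat\theta^G)\|_N:\ \|\beta-\hat\beta^P\|_{2,w}\le H\sqrt{M_1}\lambda_1\right\}.
\end{equation}
The \emph{unanchored} refit omits the constraint involving $\hat\beta^P$; it is also used if (\ref{refit}) is infeasible. The final estimator $\hat\beta^A$ keeps $\check\beta_l$ if $l$ is among the $M_1$ indices with largest $|\check\beta_l|$ or among the $M_1$ indices with largest $w_l|\check\beta_l|$. Its other coordinates are zero.

All three programs are convex. The procedure uses the sparsity bounds $M_1$ and $M_2$ but not $\Delta_N$, and (\ref{pair}) uses none of the three.

\section{Theoretical properties}

\subsection{Regularity conditions}

From now on $p,p_0\ge2$, $\lambda_1=A\sqrt{\log(p)/N}$ and $\lambda_2=A\sqrt{\log(p_0)/N}$. Fix $K\ge1$ and $\kappa>0$, and let $K_N=K\{N/\log\max(p,p_0)\}^{1/2}$.

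\begin{description}
\item[(A1)] \textit{Bounded predictors.} $I$ is a compact interval in the interior of the natural parameter space, and it contains every $\eta^0_{ij}$ and $W_{ij}^\top\theta^0$.
\item[(A2)] \textit{Normalization.} The columns of $W$ satisfy $\|W_k\|_N\le1$ and $\|W_k\|_\infty\le K_N$. The columns of $\Xi$ satisfy $\|\Xi_l\|_N\le w_l$ and $\|\Xi_l\|_\infty\le2K_Nw_l$.
\item[(A3)] \textit{Augmented restricted eigenvalue.} $\|Wu\|_N^2\ge\kappa\|u\|_2^2$ whenever $\Omega(u_{\M^c})\le3\Omega(u_\M)$.
\item[(A4)] \textit{Within-cluster restricted eigenvalue.} $\|\Xi u\|_N^2\ge\kappa\|u\|_{2,w}^2$ whenever $\|u_{\M_1^c}\|_{1,w}\le3\|u_{\M_1}\|_{1,w}$.
\end{description}

Under (A1), $v_0\le b''\le v_1$ on $I$ for positive constants $v_0,v_1$. For logistic and Poisson regression, the curvature assumption behind (\ref{old}) likewise forces bounded predictors, although we also take the bound to be known. Condition (A2) replaces the score condition (C4) of Ye et al., and its requirement on $\Xi$ is automatic when $w_l=1$. Condition (A3) follows from their (C3) with cone constant $a\ge3$. Condition (A4) is the condition of Bickel et al.\ (2009) for the rescaled within-cluster design. It allows any of the $w_l$ to be small or zero.

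\subsection{Oracle properties}

In this subsection, $A$ and then $H$ are fixed and sufficiently large in terms of $(b,I,K,\kappa)$. The constant $C$ depends only on these quantities, and in particular not on $w$ or on the cluster sizes.

\begin{theorem}\label{t2}
Under (A1), (A2) and (A4), with probability at least $1-2/p$,
\[
\|\hat\beta^P-\beta^0\|_{1,w}\le CM_1\lambda_1,\qquad
\|\hat\beta^P-\beta^0\|_{2,w}\le C\sqrt{M_1}\lambda_1 ,
\]
where $C$ does not depend on $H$.
\end{theorem}

To state the main result, define the accuracy of coordinate $l$ as
\begin{equation}\label{eps}
\varepsilon_l=\min\left\{R_N,\ \sqrt{M_1}\lambda_1/w_l\right\},
\end{equation}
with $\varepsilon_l=R_N$ if $w_l=0$. Order these values as $\varepsilon_{(1)}\ge\cdots\ge\varepsilon_{(p)}$, and put
\[
\psi_1=\left(\varepsilon_{(1)}^2+\cdots+\varepsilon_{(M_1)}^2\right)^{1/2},\qquad \psi_2=\varepsilon_{(1)} .
\]

\begin{theorem}\label{t3}
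Under (A1)--(A4), the following hold with probability at least $1-4/p-2/p_0$.
\begin{enumerate}
\item[(I)] $\mathcal D_N(\check\theta,\theta^0)+\|\check\theta-\theta^0\|_2^2\le CR_N^2$, and
\[
\Omega(\check\theta-\theta^0)\le CS_NR_N,\qquad \|\hat\beta^A-\beta^0\|_1\le C\sqrt{M_1}R_N .
\]
\item[(II)]
\[
\sum_{l=1}^p\frac{(\hat\beta^A_l-\beta^0_l)^2}{\varepsilon_l^2}\le C,\qquad
\|\hat\beta^A-\beta^0\|_q\le C\psi_q\quad(q=1,2).
\]
\end{enumerate}
For the unanchored refit, (I) holds with the same probability under (A1)--(A3) alone.
\end{theorem}

Part (I) keeps the excess-loss bound in (\ref{old}), adds an $\ell_2$ bound, and sharpens the other two bounds, since $\sqrt{M_1}\lambda_1\le S_N\le R_N$. To compare the $\ell_1$ rates, let $\Gamma_N=R_N^2/(M_1\lambda_1^2)\ge1$ and suppose that all $w_l$ equal $w$. Theorem~\ref{t3} then replaces
\[
M_1\lambda_1\,\Gamma_N\qquad\text{by}\qquad M_1\lambda_1\min\left\{\Gamma_N^{1/2},\,1/w\right\}.
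\]
For $\ell_1$ consistency, (\ref{old}) needs $\Delta_N^2=o(\lambda_1)$. Part (I) asks only that $\Delta_N^2=o(1/M_1)$, and part (II) places no rate condition on $\Delta_N$ when $M_1\lambda_1=o(w)$.

For the dictionary of cluster means, which is the leading case in Ye et al.\ (2026), condition (A4) is a consequence of their restricted eigenvalue condition.

\begin{corollary}\label{c1}
Let $B_i=\bar X_{i,\mathcal P_0}$, and suppose that every covariate outside $\mathcal P_0$ is either cluster-constant or has all cluster means equal to zero. Let $\mathcal V$ index the covariates that are not cluster-constant, and take $w_l=1\{l\in\mathcal V\}$. Assume (A1), (A2), and (A3) with the cone constant $3$ replaced by $7$. Then (A4) holds, and with probability at least $1-2/p$,
\[
\|(\hat\beta^P-\beta^0)_{\mathcal V}\|_1\le CM_1\lambda_1 .
\]
\end{corollary}

When all covariates vary within clusters, both nuisance terms in (\ref{old}) are therefore removed by an estimator that needs no sparsity bound.

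\subsection{Minimax optimality}

Let $\mathcal P(w,M_1,M_2,\Delta)$ be the set of designs $(X,B)$ and parameters $(\beta^0,\gamma^0,\delta)$ that satisfy $\Delta_N\le\Delta$ and (A1)--(A4), for some sets $\M_1,\M_2$ of the given sizes. Here $R_N$ and $\psi_q$ are evaluated at $\Delta_N=\Delta$. An estimator may use the design, the responses and all indices of the class.

\begin{theorem}\label{t4}
Suppose that $n_i=n\ge2$ for all $i$, that $0$ is an interior point of $I$, and that $\kappa\le\kappa_0$ for an absolute constant $\kappa_0>0$. There are $c,C>0$, depending only on $(b,I,A)$, with the following property. Let
\[
C\le p_0\le p,\quad 2\le M_1\le p^{1/4},\quad M_2\le p_0^{1/4},\quad m\ge C(M_1\log p+M_2\log p_0).
\]
Then for every $w\in[0,1]^p$ and $\Delta\ge0$ with $\psi_2^2\log N\le1$, and for $q=1,2$,
\[
\inf_{\hat\beta}\ \sup_{\mathcal P(w,M_1,M_2,\Delta)}P\left(\|\hat\beta-\beta^0\|_q\ge c\,\psi_q\right)\ge\frac13 .
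\]
\end{theorem}

Theorems~\ref{t3} and~\ref{t4} identify $\psi_1$ and $\psi_2$ as the minimax rates, with no logarithmic gap, and $\hat\beta^A$ attains both without knowing $\Delta$. Each term of $R_N^2$ is needed. For example, even when the dictionary represents the intercepts exactly, the unknown support of $\gamma^0$ contributes $M_2\lambda_2^2$ to the squared error, unless within-cluster comparisons are more accurate than that.

\section{Discussion}

The optimal accuracy for structural coefficients is described by (\ref{eps}), which takes for each covariate the better of a synthetic-approximation bound and a within-cluster bound. We close with three remarks on scope.

{\it The sparsity bound.} The use of $M_1$ in Theorem~\ref{t3} cannot be avoided in general. Consider a Gaussian model with normalized cluster-constant covariates. Suppose that, when $\alpha=0$, an estimator has $\ell_1$ error at most $C_*M\lambda_1$ with probability at least $3/4$ at every $M$-sparse vector. Averaging over signs gives a vector $\beta$ with $M$ nonzero entries $\pm2C_*\lambda_1$ and $\|X\beta\|_N^2\le\Delta^2:=4C_*^2M\lambda_1^2$. The data have the same law under $(\beta^0,\alpha_i)=(\beta,0)$ and under $(0,\bar X_i^\top\beta)$. In the second case the error is thus at least $C_*M\lambda_1=\Delta^2/(4C_*\lambda_1)$ with probability at least $3/4$. Without within-cluster variation, the term $\Delta_N^2/\lambda_1$ in (\ref{old}) is therefore the cost of adapting to unknown sparsity.

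{\it Unbounded intercepts.} In the linear model with sub-Gaussian errors, one can take $I=\mathbb R$ and replace $\mathcal L_N^P$ by the demeaned loss $\|Y-\Xi\beta\|_N^2/2$, as in Belloni et al.\ (2016). Inequalities (\ref{curv}) and (\ref{emp}) below then follow from an exact quadratic expansion and a union bound, and the rest of the upper-bound proofs is unchanged. In nonlinear models some restriction is needed, because a cluster with an extreme intercept may carry almost no information.

{\it Limitations.} Theorem~\ref{t4} is a worst case over designs, like (\ref{old}), and a particular design may allow smaller errors. We have not determined the rates when the sparsity exceeds the fourth root of the dimension. The constants $A$ and $H$ are chosen for the theory, and we have not studied their data-driven selection or the numerical performance of the method.

\appendix
\renewcommand{\theequation}{S\arabic{equation}}
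\setcounter{equation}{0}
\begin{center}{\bf\Large Supplementary Material}\end{center}

\section{Proofs}

\subsection{Proof of Theorem 1}

Write $T_i=Y_{i1}+Y_{i2}$, $\bar U=m^{-1}\sum_i(Y_{i1}-Y_{i2})$, $\hat a_i=B_i^\top\hat\gamma$ and $[x]=\min(|x|,1)$. Define
\[
\varphi_\beta(x)=\frac{\sinh x}{\cosh x+\cosh\beta}=\frac12\left\{\tanh\frac{x+\beta}2+\tanh\frac{x-\beta}2\right\},\qquad
h_\beta(x)=\frac{\cosh x-1}{\cosh x+\cosh\beta}.
\]
There is an absolute $c_0\in(0,1)$ such that $c_0[x]\le|\varphi_\beta(x)|\le[x]$ and $c_0[x]^2\le h_\beta(x)\le[x]^2$ for $\beta\in[0,2]$. Since $b(a+\beta)+b(a-\beta)=a+\log(2\cosh a+2\cosh\beta)$, the optimality conditions at a solution with $\hat\beta>0$ are
\begin{gather}
\bar U=2\lambda_1+\tanh(\hat\beta/2)\Big\{1-\frac1m\sum_ih_{\hat\beta}(\hat a_i)\Big\},\label{k1}\\
\frac1N\sum_iB_i\{T_i-1-\varphi_{\hat\beta}(\hat a_i)\}\in\lambda_2\,\partial\|\hat\gamma\|_1 .\label{k2}
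\end{gather}

We first show that, for $\beta,\beta'\in[0,2]$ and all real $x,y$,
\begin{equation}\label{mono}
Q:=\{\varphi_\beta(x)-\varphi_{\beta'}(y)\}(x-y)\ge c_0[x]^2/4-C[y]^2 .
\end{equation}
If $[y]\le c_0[x]/2$, both factors have the sign of $x$, and their absolute values are at least $c_0[x]/2$ and $|x|/2$. Otherwise $[x]\le2[y]/c_0$, and it suffices to show that $Q\ge-4([x]+[y])^2$. When $|x-y|\ge4$, the $\tanh$ representation gives $Q\ge0$. When $|x-y|<4$, we have $|x-y|\le4([x]+[y])$, and the first factor is at most $[x]+[y]$ in absolute value. This proves (\ref{mono}).

Put $\epsilon=c\Delta^2$ with $c\le1/4$, and suppose that the conclusion fails. Call a sample regular if $|\hat\beta-\beta^0|\le\epsilon$ and $|\bar U-\E\bar U|\le\epsilon$. Choose the constant $C$ in the theorem so that $m\epsilon^2\ge8$. By Chebyshev's inequality, a sample is then regular with probability greater than $5/8$ at every admissible parameter. If all $|\alpha_i|$ equal $a$, direct calculation gives
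\[
\E\bar U=\tanh(\beta^0/2)\{1-h_{\beta^0}(a)\},\qquad P(T_i=1)=\frac{\cosh\beta^0}{\cosh a+\cosh\beta^0}.
\]
We apply (\ref{k1}) to regular samples in three settings.
\begin{enumerate}
\item[(a)] Let $\beta^0=2\epsilon$ and $\alpha=0$. Then $2\lambda_1\le\bar U\le2\epsilon$. Since $\lambda_1$ is nonrandom, $\lambda_1\le\epsilon$.
\item[(b)] Let $\beta^0=1$ and $\alpha=0$. Then $\tanh(\hat\beta/2)\,m^{-1}\sum_ih_{\hat\beta}(\hat a_i)\le4\epsilon$, so $m^{-1}\sum_i[\hat a_i]^2\le C\epsilon$.
\item[(c)] Let $\cosh\beta^0=\cosh(1)\cosh(\Delta)$, so that $1\le\beta^0<1.6$, and let $\alpha_i=\pm\Delta$ with independent fair signs. Then
\[
\frac1m\sum_i[\hat a_i]^2\ge\tanh(\hat\beta/2)-\bar U\ge c_0\tanh(1/2)\Delta^2-2\epsilon .
\]
\end{enumerate}
In both (b) and (c), the $T_i$ are independent and symmetric about $1$, with the same value of $P(T_i=1)$. We can therefore couple the two samples so that their totals agree. With positive probability both are regular. Subtracting the two versions of (\ref{k2}) and using monotonicity of the subdifferential gives
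\[
\sum_i\{\varphi_{\hat\beta^{(c)}}(\hat a_i^{(c)})-\varphi_{\hat\beta^{(b)}}(\hat a_i^{(b)})\}(\hat a_i^{(c)}-\hat a_i^{(b)})\le0 .
\]
By (\ref{mono}), $\sum_i[\hat a_i^{(c)}]^2\le C\sum_i[\hat a_i^{(b)}]^2$. Hence $\Delta^2\le C'\epsilon$ for an absolute constant $C'$ that does not depend on $c$. This is a contradiction when $c<1/C'$.

\subsection{Proof of Theorem 2}

The following lemma extends a restricted eigenvalue bound to vectors outside its cone.

\begin{lemma}\label{l1}
Let $V$ have columns with $\|V_k\|_N\le1$. Let $J(u)=\sum_k\mu_k|u_k|$ with $\mu_k>0$, let $S\ne\emptyset$, and put $\sigma^2=\sum_{k\in S}\mu_k^2$. Suppose that $\|Vu\|_N^2\ge\kappa\|u\|_2^2$ whenever $J(u_{S^c})\le3J(u_S)$. Then, for every $u$,
\[
\kappa\|u\|_2^2\le\|Vu\|_N^2+J(u)^2/\sigma^2 .
\]
\end{lemma}

\noindent{\it Proof.} Let $z_k=\pm\mu_kJ(u)/\sigma^2$ on $S$, with independent fair signs, and let $z_k=0$ elsewhere. Then $J(z)=J(u)$, so $J((u+z)_S)\ge J(u_{S^c})$ and $u+z$ lies in the cone. Averaging over the signs gives
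\[
\kappa\|u\|_2^2\le\kappa\E\|u+z\|_2^2\le\E\|V(u+z)\|_N^2\le\|Vu\|_N^2+J(u)^2/\sigma^2 .\qquad\square
\]

For a within-cluster pair $e=(i,j,k)$, write $D_e=Y_{ij}-Y_{ik}$ and $d_e=X_{ij}-X_{ik}$. Coordinates with $w_l=0$ enter neither the objective nor the constraint in (\ref{pair}), so we discard them. By (A1), $\beta^0\in\mathcal K$.

\medskip\noindent{\it Step 1: curvature.} Let $r_e(z)=\E\phi(D_ez)$ and $z_0=d_e^\top\beta^0=\eta^0_{ij}-\eta^0_{ik}$. Exchanging the two responses multiplies their joint density by $e^{-D_ez_0}$, so $\E f(D_e)=\E\{f(-D_e)e^{-D_ez_0}\}$ for integrable $f$. With $f(D)=D/(1+e^{Dz_0})$ the right side equals $-\E f(D_e)$. Hence $r_e'(z_0)=-\E f(D_e)=0$.

The second derivative $\E\{D_e^2\phi''(D_ez)\}$ is positive and continuous in $(\eta^0_{ij},\eta^0_{ik},z)$ on the compact set $I^2\times[-|I|,|I|]$. It is therefore at least some $2c_3>0$ there. Using $n^{-1}\sum_{j<k}(x_j-x_k)^2=\sum_j(x_j-\bar x)^2$, we obtain
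\begin{equation}\label{curv}
\E\mathcal L_N^P(\beta^0+u)-\E\mathcal L_N^P(\beta^0)\ge c_3\|\Xi u\|_N^2\qquad\text{whenever }\beta^0+u\in\mathcal K .
\end{equation}

\noindent{\it Step 2: the empirical process.} Fix $T>0$ and let
\[
Z=\sup_{\|u\|_{1,w}\le T}\left|(\mathcal L_N^P-\E\mathcal L_N^P)(\beta^0+u)-(\mathcal L_N^P-\E\mathcal L_N^P)(\beta^0)\right| .
\]
We claim that
\begin{equation}\label{emp}
P(Z>\lambda_1T/2)\le2/p .
\end{equation}
In cluster $i$, draw $\sigma_i$ uniformly from $\{1,\ldots,n_i\}$, and match $j\ne k$ if $j+k\equiv\sigma_i\pmod{n_i}$. The matched pairs are disjoint, and each pair is matched with probability $1/n_i$. Thus $\mathcal L_N^P$ is the average over $\sigma$ of $N^{-1}\sum_{e\in\sigma}\phi(D_ed_e^\top\beta)$, and each of these sums has independent terms. By (A2),
\[
\sum_{e\in\sigma}d_{e,l}^2\le2Nw_l^2,\qquad |d_{e,l}|\le4K_Nw_l .
\]

Let $\epsilon_e$ be independent fair signs. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) states that
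\[
\E\Phi\Big(\tfrac12\sup_t\Big|\sum_e\epsilon_ef_e(t_e)\Big|\Big)\le\E\Phi\Big(\sup_t\Big|\sum_e\epsilon_et_e\Big|\Big),
\]
where $t$ ranges over a bounded set, $\Phi$ is convex and increasing, and the $f_e$ are $1$-Lipschitz with $f_e(0)=0$. We use Jensen's inequality over $\sigma$, then symmetrization, and then this principle conditionally on the responses, with $t_e=D_ed_e^\top u$. Since $\phi$ is $1$-Lipschitz, for $x>0$ we get
\[
\E e^{xNZ/T}\le\max_\sigma\E\exp\Big(4x\max_l\Big|\sum_{e\in\sigma}\epsilon_eD_ed_{e,l}/w_l\Big|\Big).
\]
By (A1), $\E\cosh(c_1D_e)$ is uniformly bounded for some $c_1>0$. Hence $\E\exp(y\epsilon_eD_e)\le\exp(C_1y^2)$ for $|y|\le c_1$. Take $x=c_2\sqrt{\log(p)/N}$ with $c_2=c_1/(16K)$. The last display is then at most $2p\exp(32C_1x^2N)$. Markov's inequality bounds the probability in (\ref{emp}) by $2p^{1+32C_1c_2^2-c_2A/2}$, which is at most $2/p$ for large $A$.

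\medskip\noindent{\it Step 3: localization.} Let $S=\{l\in\M_1:w_l>0\}$, $s=\max(|S|,1)$ and $T=7s\lambda_1/(c_3\kappa)$, and work on the event $Z\le\lambda_1T/2$. Put $u=t(\hat\beta^P-\beta^0)$, where $t\in(0,1]$ is the largest value with $\|u\|_{1,w}\le T$. By convexity, the objective at $\beta^0+u$ is no larger than at $\beta^0$. With (\ref{curv}), this gives
\begin{equation}\label{basicP}
c_3\|\Xi u\|_N^2+\lambda_1\|u_{S^c}\|_{1,w}\le\lambda_1\|u_S\|_{1,w}+\lambda_1T/2 .
\end{equation}
Suppose that $\|u\|_{1,w}=T$. Then (\ref{basicP}) places $u$ in the cone of (A4), and $c_3\kappa\|u\|_{2,w}^2\le\frac32\lambda_1\sqrt s\|u\|_{2,w}$. It follows that $T\le4\sqrt s\|u\|_{2,w}\le6s\lambda_1/(c_3\kappa)$, a contradiction.

Hence $t=1$ and $\|u\|_{1,w}<T$, which is the first bound. Moreover, (\ref{basicP}) gives $\|\Xi u\|_N^2\le Cs\lambda_1^2$. If $S\neq\emptyset$, Lemma~\ref{l1} with columns $\Xi_l/w_l$ and unit weights yields $\|u\|_{2,w}^2\le Cs\lambda_1^2$. If $S=\emptyset$, the same bound follows from $\|u\|_{2,w}\le T$.

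\subsection{Proof of Theorem 3}

\noindent{\it Step 1: the pilot.} This step is the argument of Ye et al.\ (2026), carried out on $\Theta$. After adjusting $c_1$ and $C_1$, (A1) gives $\E\exp[y\{Y_{ij}-b'(\eta^0_{ij})\}]\le\exp(C_1y^2)$ for $|y|\le c_1$. By (A2), Chernoff's bound and a union bound over the columns of $W$,
\[
\Big|\frac1N\sum_{i,j}\{Y_{ij}-b'(\eta^0_{ij})\}W_{ij}^\top u\Big|\le\frac12\Omega(u)\quad\text{for all }u,
\]
with probability at least $1-2/p-2/p_0$ for large $A$. We also have $|b'(\eta^0_{ij})-b'(W_{ij}^\top\theta^0)|\le v_1|\delta_i|$, and
\begin{equation}\label{breg}
\frac{v_0}2\|Wu\|_N^2\le\mathcal D_N(\theta^0+u,\theta^0)\le\frac{v_1}2\|Wu\|_N^2\qquad\text{whenever }\theta^0+u\in\Theta .
\end{equation}
For $u=\hat\theta^G-\theta^0$ and $r_N=\|Wu\|_N$, optimality therefore gives
\[
\frac{v_0}2r_N^2+\frac12\Omega(u_{\M^c})\le v_1\Delta_Nr_N+\frac32\Omega(u_\M).
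\]
Either $r_N\le4v_1\Delta_N/v_0$, or the first term on the right is at most $v_0r_N^2/4$. In the second case $u$ lies in the cone of (A3), so $\Omega(u_\M)\le S_N\|u\|_2\le S_Nr_N/\sqrt\kappa$ and $r_N\le6S_N/(v_0\sqrt\kappa)$. In both cases $r_N\le CR_N$.

\medskip\noindent{\it Step 2: the refit.} For large $H$, the vector $\theta^0$ is feasible in (\ref{refit}) on the event of Theorem~\ref{t2}. It is always feasible for the unanchored refit. Now let $u=\check\theta-\theta^0$ and $\tau=HS_N$. Optimality and the triangle inequality give
\[
\Omega(u_{\M^c})+\tau\|Wu\|_N\le\Omega(u_\M)+2\tau r_N .
\]
If $H\ge2/\sqrt\kappa$, then
\[
\Omega(u_\M)\le\tfrac13\Omega(u_{\M^c})+\tfrac\tau2\|Wu\|_N .
\]
Indeed, the first term on the right suffices outside the cone of (A3), and the second suffices inside it. The two displays give $\|Wu\|_N\le4r_N$ and $\Omega(u)\le6HS_Nr_N$. Lemma~\ref{l1} with $J=\Omega$ and $\sigma=S_N$ then gives $\kappa\|u\|_2^2\le(16+36H^2)r_N^2$. Together with (\ref{breg}), this proves the bounds on $\check\theta$ in (I).

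\medskip\noindent{\it Step 3: truncation.} The estimator $\hat\beta^A$ retains the best $M_1$-term approximation of $\check\beta$ in $\|\cdot\|_2$ and in $\|\cdot\|_{2,w}$. Since $\beta^0$ is $M_1$-sparse, $\|\hat\beta^A-\check\beta\|\le\|\beta^0-\check\beta\|$ in each of these seminorms. Thus $z=\hat\beta^A-\beta^0$ satisfies $\|z\|_2\le CR_N$. It has at most $3M_1$ nonzero entries, which completes (I).

The constraint in (\ref{refit}) and Theorem~\ref{t2} give $\|z\|_{2,w}\le2\|\check\beta-\beta^0\|_{2,w}\le4H\sqrt{M_1}\lambda_1$. Therefore
\[
\sum_l\frac{z_l^2}{\varepsilon_l^2}\le\frac{\|z\|_2^2}{R_N^2}+\frac{\|z\|_{2,w}^2}{M_1\lambda_1^2}\le C .
\]
This implies $\|z\|_2\le C\psi_2$. Since $\sum_{l\in{\rm supp}(z)}\varepsilon_l^2\le3\psi_1^2$, the Cauchy--Schwarz inequality gives $\|z\|_1\le C\psi_1$.

\subsection{Proof of Corollary 1}

Let $u$ lie in the cone of (A4). Coordinates outside $\mathcal V$ affect neither the cone nor either side of the inequality, so we set them to zero. Put $\tilde u=(u^\top,-u_{\mathcal P_0}^\top)^\top$, so that $W\tilde u=\Xi u$. Since $p_0\le p$, we have $\lambda_2\le\lambda_1$, and
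\[
\Omega(\tilde u_{\M^c})\le\lambda_1(\|u_{\M_1^c}\|_1+\|u\|_1)\le7\lambda_1\|u_{\M_1}\|_1\le7\Omega(\tilde u_\M).
\]
Hence $\|\Xi u\|_N^2\ge\kappa\|\tilde u\|_2^2\ge\kappa\|u\|_{2,w}^2$. This is (A4), and Theorem~\ref{t2} applies.

\subsection{Proof of Theorem 4}

We place a joint prior on the design and the parameters. The signal of a large coefficient vector will be cancelled by other active columns, and those columns will be concealed among many inactive ones.

Choose $L>0$ with $[-3L,3L]\subset I$. If $f_\eta$ denotes the density in (\ref{model}), then for $\eta,\eta'\in[-L,L]$,
\begin{equation}\label{chi}
\int f_\eta^2/f_{\eta'}=\exp\{b(2\eta-\eta')-2b(\eta)+b(\eta')\}\le\exp\{v_1(\eta-\eta')^2\}.
\end{equation}
For $0<\zeta\le1/2$, define the symmetric densities
\[
\nu_0(x)=6(1-4|x|)_+^2,\qquad \nu_\zeta(x)=(1-\zeta^2)\nu_0(x)+\zeta^2\,1\{|x|\le1/2\}.
\]
To \emph{plant with shift $\mu\in\mathbb R^d$} in $k$ blocks of $g$ columns means the following. Draw independent vectors $G_1,\ldots,G_k\in\mathbb R^d$ with i.i.d.\ $\nu_0$ entries. In block $a$, the column at an independent uniform position is $G_a-\mu$. All other entries are i.i.d.\ $\nu_\zeta$.

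\begin{lemma}\label{l2}
Suppose that $\|\mu\|_\infty\le1/4$ and $\sum_r\mu_r^4\le100d\zeta^4$. Let $Y$ have $N$ conditionally independent coordinates from the exponential family, with natural parameters in $[-L,L]$ that depend only on $G_1,\ldots,G_k$. Suppose that changing one $G_a$ changes each parameter by at most $t$. Replace every planted column by a fresh $\nu_\zeta$ column, leaving $Y$ unchanged. Then the joint law of the blocks and $Y$ changes in total variation by at most
\[
kg^{-1/2}\exp\{C(d\zeta^2+Nt^2)\},
\]
where $C$ depends only on $v_1$.
\end{lemma}

\noindent{\it Proof.} Replace the blocks one at a time. When replacing block $a$, condition on the other blocks and on $G_{a'}$ for $a'\ne a$. Let $\pi$ be the density of $G_a-\mu$, let $\nu=\nu_\zeta^{\otimes d}$, let $f(y\mid z)$ be the density of $Y$ given $G_a-\mu=z$, and let $\bar f(y)=\int f(y\mid z)\pi(z)\,dz$. The likelihood ratio of the law before replacement to the law after it is
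\[
\frac1g\sum_{r=1}^g\Lambda(z_r,y),\qquad \Lambda(z,y)=\frac{\pi(z)f(y\mid z)}{\nu(z)\bar f(y)} .
\]
After replacement, the summands are i.i.d.\ with mean one given $Y$. The total variation distance is therefore at most $(\E\Lambda^2/g)^{1/2}$. Jensen's inequality gives $1/\bar f(y)\le\int\pi(z')/f(y\mid z')\,dz'$, so (\ref{chi}) yields
\[
\E\Lambda^2\le\exp(v_1Nt^2)\int\pi^2/\nu .
\]
The density $\nu_0(\cdot+\mu_r)$ is supported in $[-1/2,1/2]$, and $\sqrt{\nu_0}$ is Lipschitz. On this interval,
\[
|\nu_0(x+\mu_r)-\nu_\zeta(x)|\le C\{|\mu_r|\sqrt{\nu_0(x)}+\mu_r^2+\zeta^2\},\qquad \nu_\zeta(x)\ge\nu_0(x)/2+\zeta^2 .
\]
The $\chi^2$ divergence in coordinate $r$ is thus at most $C(\zeta^2+\mu_r^4/\zeta^2)$, and $\int\pi^2/\nu\le\exp(Cd\zeta^2)$. Summing over the $k$ blocks proves the lemma. \hfill$\square$

\medskip
Order the covariates so that $w_1\le\cdots\le w_p$, and put $k=\lfloor M_1/2\rfloor\ge M_1/3$. The constant $\rho\in(0,1/2]$ below is taken sufficiently small in terms of $(b,I,A)$, and the constant $C$ in the theorem is then taken sufficiently large.

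\medskip\noindent{\it Step 1: a reference design.} For a large absolute constant $C_2$, let
\[
d_1=\lceil C_2M_1\log p\rceil,\qquad d_2=\lceil C_2(M_1\log p+M_2\log p_0)\rceil\le m .
\]
Take matrices $Z\in\mathbb R^{d_1\times p}$, $F\in\mathbb R^{d_2\times p}$ and $B\in\mathbb R^{d_2\times p_0}$ with entries in $[-1/2,1/2]$, and repeat their rows periodically over $i=1,\ldots,m$. Fix $\omega\in\{-1,0,1\}^n$ with sum zero and at most one zero entry. The dictionary rows are $B_i$, and the covariates are
\[
X_{ij,l}=F_{il}+\omega_jw_lZ_{il}.
\]
Every such design satisfies (A2). Since $\lfloor m/d\rfloor/m\ge1/(2d)$ for $d\le m$, it also satisfies
\begin{equation}\label{des}
\|Wu\|_N^2\ge\frac{\|[F\ B]u\|_2^2}{2d_2},\qquad \|\Xi u'\|_N^2\ge\frac{\|Zx\|_2^2}{3d_1}\quad\text{where }x_l=w_lu'_l .
\end{equation}
In the \emph{reference design} all entries are independent. Those of $Z$ have density $\nu_{\zeta_1}$ with $\zeta_1=\rho/\sqrt k$. Those of $F$ and $B$ have density $\nu_{\zeta_2}$ with $\zeta_2=\rho/\sqrt{\max(M_2,1)}$. Their variances are bounded below by an absolute constant.

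We use the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1). If $Q$ has $d$ independent isotropic rows of bounded sub-Gaussian norm, and $\xi$ is a standard Gaussian vector, then
\[
\E\sup_{x\in\mathcal T}\left|\|Qx\|_2-\sqrt d\|x\|_2\right|\le C\,\E\sup_{x\in\mathcal T}|\xi^\top x| .
\]
For any $\M_1,\M_2$, unit vectors in the cone of (A3) satisfy $\Omega(u)\le4S_N$. For the set of all unit vectors with this property, the right side is at most $C(M_1\log p+M_2\log p_0)^{1/2}$. Likewise, the cone of (A4) gives $\|x\|_1\le4\sqrt{M_1}\|x\|_2$, and the corresponding bound is $C(M_1\log p)^{1/2}$. By Markov's inequality and (\ref{des}), the reference design satisfies (A3) and (A4) with an absolute constant $\kappa_0$, simultaneously for all $\M_1,\M_2$, with probability at least $0.99$.

Under each prior below, we generate the responses after clipping the natural parameters to $[-L,L]$. Call a draw \emph{valid} if it belongs to $\mathcal P(w,M_1,M_2,\Delta)$ and no clipping occurs. The supremum in the theorem is at least the error probability under the prior minus the probability of an invalid draw.

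\medskip\noindent{\it Step 2: the case in which $M_1\lambda_1^2$ is the largest term of $R_N^2$.} Here $\sqrt{M_1}\lambda_1\le\psi_2$ and $\psi_q\le\sqrt3M_1^{1/q}\lambda_1$, and the usual argument for sparse regression applies. Use the reference design with $\gamma^0=0$ and $\delta=0$. In each of $M_1$ blocks of $g=\lfloor p/M_1\rfloor$ coordinates, set one uniformly chosen coefficient to $t=\rho\lambda_1$, and set all others to zero. Since $\|\beta^0\|_2^2\log N\le\rho^2$, Hoeffding's inequality and Step 1 show that the draw is valid with probability at least $0.98$.

Fix a block, and condition on the design and on the other blocks. Let $P_r$ be the law of $Y$ when position $r$ is active, and $P_0$ its law when none is. By (\ref{chi}), $\int dP_r^2/dP_0\le\exp(v_1Nt^2)\le p^{1/4}$. For disjoint events $E_r$, the Cauchy--Schwarz inequality gives
\[
\frac1g\sum_rP_r(E_r)\le\frac1g\sum_r\{p^{1/4}P_0(E_r)\}^{1/2}\le(p^{1/4}/g)^{1/2}\le0.01 .
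\]
So the largest entry of $\hat\beta$ in the block, with ties broken by index, is at the active position with probability at most $0.01$. With probability at least $0.98$, it is misplaced in at least half of the blocks. Each such block contains a coordinate with error at least $t/2$. Hence $\|\hat\beta-\beta^0\|_q\ge(M_1/2)^{1/q}t/2\ge c\psi_q$, which settles this case.

\medskip\noindent{\it Step 3: two priors for the remaining cases.} Define $u$, supported on $\{1,\ldots,k\}$, as follows. For $q=2$, its only nonzero entry is $u_1=\rho^3\varepsilon_1$. For $q=1$, let $u_l=\rho^3\varepsilon_l^2/(\sum_{r\le k}\varepsilon_r^2)^{1/2}$. In both cases $\sum_lu_l^2/\varepsilon_l^2=\rho^6$, and
\begin{equation}\label{u}
\|u\|_q\ge\rho^3\psi_q/\sqrt3,\qquad\|u\|_2\le\rho^3\psi_2,\qquad\|u\|_{2,w}\le\rho^3\sqrt{M_1}\lambda_1 .
\end{equation}
We construct two priors, under which $\beta^0=\pm u+v$ with $v$ supported outside $\{1,\ldots,k\}$. Design entries not specified below are drawn as in the reference design.

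We first cancel the within-cluster signal of $\pm u$. Let $t_1=\|u\|_{2,w}/(\rho\sqrt k)$. If $t_1=0$, take $v=0$ and plant nothing in $Z$. Otherwise $w_{k+1}>0$, and we plant in $k$ blocks of $\lfloor(p-k)/k\rfloor$ columns of $Z$ with indices above $k$, using $\zeta_1$ and the shift
\[
\mu=\pm\frac1{kt_1}\sum_{l\le k}w_lu_lZ_{\cdot l}.
\]
Set $v_l=t_1/w_l$ at the planted positions and $v_l=0$ elsewhere. Then
\[
\sum_lw_l\beta^0_lZ_{\cdot l}=kt_1\mu+t_1\sum_a(G_a-\mu)=t_1\sum_aG_a .
\]
The ordering of the weights gives $\|v\|_2\le\sqrt kt_1/w_{k+1}\le\|u\|_2/\rho$. Thus $\|\beta^0\|_0\le M_1$ and $\|\beta^0\|_2\le2\rho^2\psi_2$.

We next cancel the between-cluster signal $F\beta^0$, according to which term of $R_N^2$ is largest.
\begin{enumerate}
\item[(a)] If it is $\Delta^2$, let $t_2=0$, $\gamma^0=0$ and $\delta_i=-F_i^\top\beta^0$. Then $\E\Delta_N^2\le\rho^4\psi_2^2\le3\rho^4\Delta^2$, so $\Delta_N\le\Delta$ with probability at least $0.99$.
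\item[(b)] If it is $M_2\lambda_2^2$, then $M_2\ge M_1$, because $p_0\le p$. Let $t_2=2\rho\psi_2/\sqrt{M_2}$ and $\delta=0$. Plant in $M_2$ blocks of $\lfloor p_0/M_2\rfloor$ columns of $B$, using $\zeta_2$, new vectors $G'_a$ and the shift $\mu'=F\beta^0/(M_2t_2)$. Let $\gamma^0$ equal $t_2$ at the planted positions and zero elsewhere. Then $F\beta^0+B\gamma^0=t_2\sum_aG'_a$.
\end{enumerate}
In both cases the natural parameters are
\begin{equation}\label{eta}
\eta^0_{ij}=t_2\sum_aG'_{a,i}+\omega_jt_1\sum_aG_{a,i},
\end{equation}
and their law does not depend on the sign of $u$.

Given the planted positions, each $\eta^0_{ij}$ and each $W_{ij}^\top\theta^0=\eta^0_{ij}-\delta_i$ is a linear combination of independent centered variables in $[-1/2,1/2]$. Its squared coefficients sum to at most $5\rho^2\psi_2^2\le5\rho^2/\log N$. By Hoeffding's inequality and a union bound, all these quantities lie in $[-L,L]$ with probability at least $0.99$.

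\medskip\noindent{\it Step 4: the two priors cannot be distinguished.} Let $P_\pm$ be the resulting laws of $(Z,F,B,Y)$. Let $P_*$ be the law of the reference design together with an independent $Y$ generated from (\ref{eta}), after clipping.

Each entry of $\mu$ is a combination of independent symmetric variables in $[-1/2,1/2]$. Its coefficient vector has $\ell_2$ norm $\zeta_1$ and $\ell_1$ norm at most $\sqrt k\zeta_1=\rho$. Hence $\|\mu\|_\infty\le1/4$ and $\E\mu_r^4\le\zeta_1^4$, and by Markov's inequality $\mu$ meets the conditions of Lemma~\ref{l2} with probability at least $0.99$. The same holds for $\mu'$ in case (b), where the two norms are at most $\zeta_2$ and $\sqrt{M_1}\zeta_2\le\rho$. By (\ref{u}), and because $\psi_2^2\le3M_2\lambda_2^2$ in case (b),
\[
d_1\zeta_1^2+Nt_1^2\le C\rho^2\log p,\qquad d_2\zeta_2^2+Nt_2^2\le C\rho^2\log p_0\quad\text{in case (b)}.
\]
The first inequality holds in both cases. The block sizes are at least $p^{3/4}/2$ and $p_0^{3/4}/2$. For small $\rho$, the bound of Lemma~\ref{l2} is therefore at most $2p^{-1/16}$ for $Z$ and $2p_0^{-1/16}$ for $B$.

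In case (b), first apply the lemma to $B$, conditionally on $Z$, $F$, $\beta^0$ and the $G_a$. After this replacement, and from the outset in case (a), $(F,B)$ has its reference law and is independent of $(Z,Y)$. If $t_1>0$, next apply the lemma to $Z$, conditionally on its first $k$ columns and on the $G'_a$. The result is $P_*$. Consequently,
\[
{\rm TV}(P_\pm,P_*)\le0.02+4p_0^{-1/16}\le0.03 .
\]
In particular, the design event of Step 1 has probability at least $0.96$ under either prior. With Step 3, a draw is valid with probability at least $0.94$.

Let $\hat\beta_{1:k}$ denote the first $k$ coordinates of an estimator. The events $\{\|\hat\beta_{1:k}-u\|_q<\|u\|_q\}$ and $\{\|\hat\beta_{1:k}+u\|_q<\|u\|_q\}$ are disjoint, and ${\rm TV}(P_+,P_-)\le0.06$. Under at least one of the priors, $\|\hat\beta-\beta^0\|_q\ge\|u\|_q$ therefore has probability at least $0.47$. Subtracting $0.06$ for invalid draws leaves more than $1/3$, and (\ref{u}) completes the proof.

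\section*{References}
\small
\begin{description}
\item Andersen, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. \emph{J. R. Stat. Soc. B}, 32, 283--301.
\item Belloni, A., Chernozhukov, V., Hansen, C., and Kozbur, D. (2016). Inference in high-dimensional panel models with an application to gun control. \emph{J. Bus. Econom. Statist.}, 34, 590--605.
\item Belloni, A., Chernozhukov, V., and Wang, L. (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. \emph{Biometrika}, 98, 791--806.
\item Bickel, P. J., Ritov, Y., and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.}, 37, 1705--1732.
\item Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.}, 45, 615--646.
\item Chamberlain, G. (1980). Analysis of covariance with qualitative data. \emph{Rev. Econom. Stud.}, 47, 225--238.
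\item Chen, S., Zhang, B., and Ye, T. (2021). Minimax rates and adaptivity in combining experimental and observational data. arXiv:2109.10522.
\item Chetverikov, D. and S{\o}rensen, J. R.-V. (2021). Analytic and bootstrap-after-cross-validation methods for selecting penalty parameters of high-dimensional M-estimators. Discussion Paper 21-04, University of Copenhagen.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 13--30.
\item Kalbfleisch, J. D. (1978). Likelihood methods and nonparametric tests. \emph{J. Amer. Statist. Assoc.}, 73, 167--170.
\item Kock, A. B. (2013). Oracle inequalities for high-dimensional panel data models. arXiv:1310.8207.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Liang, K.-Y. and Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. \emph{J. R. Stat. Soc. B}, 62, 773--786.
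\item Mundlak, Y. (1978). On the pooling of time series and cross section data. \emph{Econometrica}, 46, 69--85.
\item Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica}, 16, 1--32.
\item Ning, Y., Zhao, T., and Liu, H. (2017). A likelihood ratio framework for high-dimensional semiparametric regression. \emph{Ann. Statist.}, 45, 2299--2327.
\item Petersen, H. B. and Jung, P. (2020). Robust instance-optimal recovery of sparse signals at unknown noise levels. arXiv:2008.08385.
\item Reid, S. and Tibshirani, R. (2014). Regularisation paths for conditional logistic regression: the clogitL1 package. arXiv:1405.3344.
\item van de Geer, S. A. (2008). High-dimensional generalized linear models and the lasso. \emph{Ann. Statist.}, 36, 614--645.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
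\item Wyner, A. D. (1975). The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory}, 21, 163--179.
\item Ye, S., Zhang, C., Chen, Y., Wang, G., and Liang, Y. (2026). Cluster-induced target shift and synthetic approximation for high-dimensional clustered data. arXiv:2605.24587.
\end{description}

\end{document}
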